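# An Escape Degree and Generalized Quasi-vector Equilibrium Problems beyond Linear Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for vector equilibrium problems are often obtained by reduction to a scalar problem. We give an exact solvability criterion and show that linear scalarization does not always account for it. Let $F$ be a bounded demicontinuous operator with $m$ criteria on a weakly compact convex subset of a separable Banach space, and let $C$ be a weakly continuous variable domination structure. We consider all generalized quasi-vector equilibrium problems with principal part $F$, Mosco continuous constraints, a weakly continuous cone-convex perturbation, and additional variables from a norm compact set. We define an integer, the escape degree, by means of $m$-dimensional manifolds along which Brezis pseudomonotonicity fails. All these problems are solvable if and only if this integer differs from 1. For divergence form operators depending only on the gradient, solvability on all balls is equivalent to the existence of a monotone scalarization at each state. On the other hand, every positive integer is the escape degree of a Lipschitz operator with two criteria. This yields operators for which all the vector problems are solvable, although every linear scalarization with norm continuous, normalized weights has unsolvable problems.

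**Mathematics Subject Classifications.** 90C33, 49J40, 47H05, 55M20

**Key words:** existence, generalized quasi-vector equilibrium, pseudomonotone operator, scalarization, topological degree, variable domination structure

## 1. Introduction and Preliminaries

A vector equilibrium problem asks for a state from which no feasible deviation is an improvement with respect to an ordering cone. Cones that vary with the state go back to Yu [16], and were brought into vector variational inequalities by Chen [5]. Chen, Yang and Yu [6] extended the scalarization function of [10] to such cones. They used it to solve generalized quasi-vector equilibrium problems with no monotonicity assumption.

Their theorem needs the objective to be continuous in a topology for which the feasible set is compact. On the unit ball of an infinite dimensional Hilbert space, this excludes even the variational inequality of the identity operator. The usual remedy is the pseudomonotonicity of Brezis [2]. It gives existence for scalar quasi-variational inequalities with Mosco continuous constraints (Kanzow and Steck [13, Theorem 4.4]), and it has vector analogues [4]. Oettli [15] showed that existence theorems for vector equilibria can often be deduced from scalar ones. These results give sufficient conditions. The closest published converse known to us is due to Ernst and Théra [9]: a bounded linear operator on a Hilbert space has solvable variational inequalities on all bounded closed convex sets if and only if it is pseudomonotone.

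We address two questions. Which nonlinear vector operators and variable domination structures always give solvable problems? When they do, can this be explained by a linear scalarization?

We work with finitely many criteria, a weakly compact convex set in a separable Banach space, and a bounded demicontinuous operator. "Always" refers to the class of Definition 3.1, which allows Mosco continuous constraints, weakly continuous cone-convex perturbations and additional compact variables. The results are as follows.

- All problems of this class are solvable exactly when the escape degree of the operator and the domination structure is not 1 (Theorem 3.1).
- For the operators $-\operatorname{div}a_i(\nabla u)$ with standard growth, this holds on all balls exactly when each dual cone contains a nonzero $\lambda$ with $\sum\lambda_ia_i$ monotone (Theorem 4.1).
- The second question has a negative answer already for two Lipschitz criteria and the Pareto cone, even if the normalized weights depend norm continuously on the state (Theorem 4.2). In the simplest example, solutions exist because of a parity obstruction.

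Two classical ideas enter the proofs. One is the relation between parametrized fixed point sets and stable homotopy in Dold's index [7], which for one parameter goes back to Browder's continuation theorem [3]. The other is Klee's device of pushing a fixed point to infinity [14].

Throughout, $E$ is a real separable Banach space and $K\subset E$ is nonempty, convex and weakly compact. Unless the norm is mentioned, weakly compact sets carry the weak topology. On $K$ this topology is induced by a norm $|x|_w=\sum_i2^{-i}|\langle\alpha_i,x\rangle|$, where $(\alpha_i)$ is a bounded separating sequence in $E^*$.

We fix $F=(F_1,\dots,F_m)$, where each $F_i:K\to E^*$ is bounded and demicontinuous, that is, norm-to-weak* continuous. We write $\langle F(u),w\rangle=(\langle F_i(u),w\rangle)_i\in\mathbb R^m$ and $\lambda F=\sum_i\lambda_iF_i$.

DEFINITION 1.1. A *domination structure* on $K$ assigns to each $u\in K$ a closed convex cone $C(u)\ne\mathbb R^m$ in $\mathbb R^m$ such that

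(i) there is a continuous $e:K\to\mathbb R^m$ with $e(u)\in\operatorname{int}C(u)$;

(ii) $C$ and $W=\mathbb R^m\setminus\operatorname{int}C$ have closed graphs in $K\times\mathbb R^m$.

We denote the dual cone by $C^*(u)$ and put $B^*(u)=\{\lambda\in C^*(u):\langle\lambda,e(u)\rangle=1\}$.

DEFINITION 1.2. Let $Q$ assign to each point of a metrizable space a nonempty closed convex subset of a fixed weakly compact set. It is *Mosco continuous* if, whenever $p_n\to p$,

(M1) the norm distance $\operatorname{dist}(v,Q(p_n))$ tends to $0$ for every $v\in Q(p)$;

(M2) $v_n\in Q(p_n)$ and $v_n\rightharpoonup v$ imply $v\in Q(p)$.

By compactness and separation, (M2) at $p$ is equivalent to upper semi-continuity at $p$ of all the support functions $\sup_{v\in Q(\cdot)}\langle\alpha,v\rangle$.

DEFINITION 1.3 [2]. An operator $A:K\to E^*$ is *pseudomonotone* if $u_n\rightharpoonup x$ and $\liminf\langle A(u_n),x-u_n\rangle\geqslant0$ imply
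$$\limsup\langle A(u_n),w-u_n\rangle\leqslant\langle A(x),w-x\rangle,\quad\forall w\in K.$$

Continuous monotone operators are pseudomonotone [2].

LEMMA 1.1 [8]. *Let $A$ be a nonempty closed subset of a metric space $X$. There are a locally finite partition of unity $(\psi_i)$ on $X\setminus A$ and points $a_i\in A$ such that $\operatorname{dist}(x,a_i)\leqslant2\operatorname{dist}(x,A)$ whenever $\psi_i(x)>0$. Consequently, a continuous map from $A$ into a convex subset of a normed space extends to $X$ with values in that subset. Also, each nonempty closed convex subset $S$ of a normed space admits a retraction $r$ with $\|r(x)-x\|\leqslant2\operatorname{dist}(x,S)$.*

We use the standard theorems of differential topology in [11], including Hopf's theorem that a self-map of a sphere of degree one is homotopic to the identity. A proper map from an oriented $m$-manifold to $\mathbb R^m$ keeps its degree under bounded continuous perturbations, and it is onto if that degree is nonzero. A stably trivial vector bundle of rank greater than $m$ over an $m$-manifold is trivial [12].

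Section 2 introduces the escape degree. Section 3 proves the solvability criterion. Section 4 compares it with linear scalarization.

## 2. The Escape Degree

Fix a domination structure $C$ on $K$. We first parametrize its weights.

PROPOSITION 2.1. *There are a compact convex set $\Delta\subset\mathbb R^{m-1}$ and continuous maps $\Lambda:K\times\Delta\to\mathbb R^m$ and $\sigma:\operatorname{Graph}B^*\to\Delta$ such that*
$$\Lambda(u,\beta)\in B^*(u),\qquad\Lambda(u,\sigma(u,\lambda))=\lambda .$$

*Proof.* Consider the nonlinear scalarization function
$$\xi(u,z)=\inf\{r:z\in re(u)-C(u)\}.$$
By [6, Proposition 2.3], the inequalities $\xi(u,z)\leqslant r$ and $\xi(u,z)\geqslant r$ mean that $re(u)-z$ lies in $C(u)$ and in $W(u)$, respectively. Hence $\xi$ is continuous, as in [6, Theorem 2.1]. By [6, Proposition 2.2], $\xi(u,\cdot)$ is the support function of the compact convex set $B^*(u)$. Thus $B^*$ is Hausdorff continuous and has compact graph.

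Since $K$ is compact and contractible, the bundle $e(u)^\perp$ is trivial. Choose linear isometries $I_u:\mathbb R^{m-1}\to e(u)^\perp$ depending continuously on $u$. Put $\sigma(u,\lambda)=I_u^{T}\lambda$, and let $\Delta$ be a closed ball containing the range of $\sigma$. Let $\Lambda(u,\beta)$ be the point of $B^*(u)$ nearest to $I_u\beta$. The required identity holds because $B^*(u)$ lies in a hyperplane parallel to $e(u)^\perp$. ∎

We fix any $\Delta,\Lambda,\sigma$ with these properties. For $\beta\in\mathbb R^{m-1}$, let $\bar\beta$ be the nearest point of $\Delta$, and put
$$\ell_{\beta,u}(w)=\langle\Lambda(u,\bar\beta)F(u),w-u\rangle,\quad u,w\in K.$$
Let $L$ be a bound for $\|\Lambda(u,\bar\beta)F(u)\|$. Let $\mathcal A$ be the set of affine $L$-Lipschitz functions $\ell:K\to\mathbb R$ with $|\ell|\leqslant L\operatorname{diam}K$. Under pointwise convergence, $\mathcal A$ is a compact metrizable convex set. The map $(\beta,u)\mapsto\ell_{\beta,u}\in\mathcal A$ is continuous when $K$ carries the norm topology.

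DEFINITION 2.1. A triple $(\beta,x,\ell)\in\Delta\times K\times\mathcal A$ is *singular* if $\ell(x)\geqslant0$ and $\ell(w)>\ell_{\beta,x}(w)$ for some $w\in K$.

A triple with $\ell(x)>0$ is singular, since we may take $w=x$. Suppose that $(\bar\beta_n,u_n,\ell_{\beta_n,u_n})\to(\beta,x,\ell)$, and put $\lambda=\Lambda(x,\beta)$. Then
$$\ell(w)=\lim\langle\lambda F(u_n),w-u_n\rangle. \tag{2.1}$$
So the triple is singular precisely when $(u_n)$ violates Definition 1.3 for $\lambda F$.

DEFINITION 2.2. A *manifold over $\mathbb R^m$* is a smooth oriented $m$-manifold $M$ without boundary, with $TM\oplus\mathbb R$ trivial, together with a smooth proper map
$$(t,\beta):M\to\mathbb R\times\mathbb R^{m-1}.$$
It need not be connected. Its *degree* $\deg M$ is the degree of this map.

Given a norm continuous $\gamma:M\to K$, a *limit triple* is a limit of $(\bar\beta,\gamma,\ell_{\beta,\gamma})$ along a sequence of points of $M$ on which $t\to+\infty$. We call $(M,\gamma)$ an *escape manifold* if all its limit triples are singular. It is *strict* if all of them satisfy $\ell(x)>0$.

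By compactness, every sequence with $t\to+\infty$ has a subsequence that gives a limit triple. Escape manifolds include the empty manifold, and are closed under finite disjoint union and reversal of orientation. Their degrees therefore form a subgroup of $\mathbb Z$.

DEFINITION 2.3. The *escape degree* $\operatorname{esc}(F,C)$ is the nonnegative generator of this subgroup.

REMARK 2.1. For $m\leqslant3$, every oriented $m$-manifold has $TM\oplus\mathbb R$ trivial. Theorem 3.1 will show that the property $\operatorname{esc}(F,C)=1$ does not depend on the choice of $e$, $\Delta$ and $\Lambda$.

PROPOSITION 2.2. (i) *Let $\mathcal M\subset\mathbb R^m$ be a closed convex set that meets every $B^*(u)$. If $\lambda F$ is pseudomonotone for every $\lambda\in\mathcal M$, then $\operatorname{esc}(F,C)=0$.*

(ii) *Let $\gamma:[1,\infty)\to K$ be norm continuous with $\gamma(t)\rightharpoonup x$ as $t\to\infty$. If $\langle F(\gamma(t)),x-\gamma(t)\rangle$ tends to a point of $\operatorname{int}C(x)$, then $\operatorname{esc}(F,C)=1$.*

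*Proof.* (i) The open sets $\{u:\operatorname{dist}(\mu,B^*(u))<1/n\}$, $\mu\in\mathcal M$, cover $K$. A partition of unity gives a continuous map into $\mathcal M$ whose value at $u$ is within $1/n$ of $B^*(u)$. Projecting onto $B^*(u)$ gives a continuous selection $\lambda_n$ of $B^*$ with values within $1/n$ of $\mathcal M$.

Suppose that $(M,\gamma)$ is an escape manifold of nonzero degree. The map
$$\bigl(t-n,\ \beta-\sigma(\gamma,\lambda_n(\gamma))\bigr)$$
is a bounded perturbation of $(t,\beta)$, so it vanishes at some point of $M$. At this point $t=n$ and $\Lambda(\gamma,\beta)=\lambda_n(\gamma)$. A limit triple of these points has $\Lambda(x,\beta)\in\mathcal M$. By (2.1) it is not singular, a contradiction.

(ii) Take $M=\mathbb R^m$ with the map $(t,\beta)\mapsto\gamma(\max\{t,1\})$. Elements of $B^*(x)$ are positive on $\operatorname{int}C(x)$, so this is a strict escape manifold of degree one. ∎

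The next two lemmas relate manifolds of degree one to fixed point sets. They are forms of the Pontryagin–Thom construction (compare [7]). We prove the versions that we need.

LEMMA 2.1. *Let $M$ be a manifold over $\mathbb R^m$ of degree one. There are a closed Euclidean ball $\mathbb B$ and a continuous $T:\mathbb R^m\times\mathbb B\to\mathbb B$ such that $\{(b,q):T(b,q)=q\}$ is homeomorphic to $M$, with $b$ corresponding to $(t,\beta)$.*

*Proof.* Embed $M$ in the open unit ball of $\mathbb R^N$, with $N>m$. Together with $(t,\beta)$, this realizes $M$ as a closed submanifold of $\mathbb R^m\times\mathbb R^N$. Its normal bundle is stably trivial of rank $N$, hence trivial.

Take a closed tubular neighborhood contained in $\mathbb R^m\times\{|x|<2\}$, and identify its interior with $M\times\mathbb R^N$. Project this interior to $\mathbb R^N$ and send all other points to $\infty$. We obtain a continuous map $c:\mathbb R^m\times S^N\to S^N$ with $c^{-1}(o)=M$, where $S^N=\mathbb R^N\cup\{\infty\}$ and $o$ is the origin of $\mathbb R^N$.

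Choose the normal trivialization compatibly with the orientation of each component of $M$. For a regular value $b$ of $(t,\beta)$, counting preimages with signs then gives $\deg c(b,\cdot)=\deg M=1$. By Hopf's theorem and the contractibility of $\mathbb R^m$, there is a continuous family $c_\rho$, $\rho\geqslant0$, with $c_\rho=c$ for $\rho\leqslant2$ and $c_\rho(b,\theta)=\theta$ for $\rho\geqslant3$.

Now regard $S^N$ as the unit sphere of $\mathbb R^{N+1}$, so that $o$ is a unit vector, and put
$$T(b,\rho\theta)=\rho\theta-\rho\,c_\rho(b,\theta)+o,\quad\rho\geqslant0,\ \theta\in S^N.$$
This map is continuous and $|T|\leqslant7$. The point $\rho\theta$ is fixed if and only if $\rho=1$ and $c(b,\theta)=o$. Take for $\mathbb B$ the ball of radius 7. ∎

LEMMA 2.2. *Let $S$ be a nonempty bounded closed convex subset of a Banach space. For $n\geqslant1$, let $T_n:\mathbb R^{m-1}\times S\to S$ be norm continuous with range in a finite dimensional subspace. Then there are a manifold $M$ over $\mathbb R^m$ of degree one and a norm continuous $s:M\to S$ with the following property. Wherever $n\leqslant t<n+1$, the point $s$ is within $6/n$ of the segment joining $T_n(\beta,s)$ and $T_{n+1}(\beta,s)$.*

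*Proof.* Choose finite dimensional subspaces $H_1\subset H_2\subset\cdots$ such that $H_n$ contains the range of $T_n$. Take a basis of $H=\bigcup H_n$ adapted to this chain, and let $P_n:H\to H_n$ be the coordinate projections. Let $r$ be the retraction onto $S$ from Lemma 1.1. Choose smooth maps $\tilde T_n:\mathbb R^{m-1}\times H_{n+1}\to H_n$ uniformly within $1/n$ of $T_n(\beta,r(x))$.

Let $(\chi_n)$ be a smooth partition of unity on $\mathbb R$ subordinate to the intervals $(-\infty,2)$ and $(n-1,n+1)$, $n\geqslant2$. For $c_n\in H_n$ with $\|c_n\|<1/n$, define
$$G(t,\beta,x)=x-\sum_n\chi_n(t)\bigl(\tilde T_n(\beta,P_{n+1}x)+c_n\bigr),\quad x\in H.$$
For $t<n$, the sum lies in $H_n$ and depends on $x$ only through $P_{n+1}x$.

Restrict to $t<n$ and $x\in H_{n+1}$, and regard $c_1,\dots,c_n$ as additional variables. Then $G$ is a submersion into $H_{n+1}$. Indeed, if $j$ is the largest index with $\chi_j(t)>0$, the derivative in $c_j$ has range $H_j$, and the derivative in $x$ is the identity modulo $H_j$. By parametric transversality, $0$ is a regular value of the restriction for almost every $(c_1,\dots,c_n)$. If the $c_n$ are chosen independently and uniformly in their balls, this holds almost surely for all $n$. Fix such a choice.

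Then $M=G^{-1}(0)$ is a smooth $m$-manifold. The projection $(t,\beta)$ is proper, because the sum is bounded and has finite dimensional range for $t<n$. Orient $TM=\ker dG$ so that the sign of $(t,\beta)$ at a regular point is the sign of $\det\partial_xG$. This is the preimage orientation, and it does not change when $H_{n+1}$ is enlarged. Thus $\deg M$ is the Brouwer degree of a bounded perturbation of the identity, which is 1.

Next we show that $TM\oplus\mathbb R$ is trivial. Let $\mathcal S_N$ be the space of linear surjections $\mathbb R^{m+N}\to\mathbb R^N$, included in $\mathcal S_{N+1}$ by adding an identity block. The derivative $dG$ is a continuous map from $M$ to the direct limit $\mathcal S_\infty$, and $TM$ is the pullback of the kernel bundle. We have $\mathcal S_N\simeq O(m+N)/O(m)$. The fibrations
$$O(m+N)/O(m)\to O(m+N+1)/O(m)\to S^{m+N}$$
show that the pair $(\mathcal S_\infty,\mathcal S_1)$ is $m$-connected. Hence $dG$ is homotopic to a map into $\mathcal S_1$. Over $\mathcal S_1$, the kernel bundle becomes trivial after adding a trivial line bundle.

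Finally, put $s=r(x)$. If $n\leqslant t<n+1$, then $x\in H_{n+1}$, and $x$ is within $2/n$ of the segment in the statement. This segment lies in $S$, so $\|s-x\|\leqslant4/n$. ∎

## 3. Generalized Quasi-equilibrium Problem

We keep the formulation of [6] and single out the part of the objective that need not be weakly continuous.

DEFINITION 3.1. An *admissible problem* for $(F,C)$ consists of the following data.

(i) Nonempty norm compact convex subsets $K_0$ and $D$ of Banach spaces. We put $Y=K\times K_0$ and write its points as $y=(u,u_0)$ and $v=(w,w_0)$.

(ii) A Mosco continuous $Q:Y\to2^Y$, and an upper semi-continuous $V:Y\to2^D$ with nonempty closed convex values.

(iii) A continuous $h:Y\times D\times Y\to\mathbb R^m$ that is $C(u)$-convex in its last variable. This means that $\langle\lambda,h(y,z,\cdot)\rangle$ is convex for all $\lambda\in C^*(u)$.

With $f(y,z,v)=\langle F(u),w\rangle+h(y,z,v)$, the problem (GQEP) is to find $y\in Q(y)$ and $z\in V(y)$ such that
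$$f(y,z,y)-f(y,z,v)\notin\operatorname{int}C(u),\quad\forall v\in Q(y).$$
We call $(F,C)$ *always solvable* if every admissible problem has a solution.

Our aim is the following theorem.

THEOREM 3.1. *Let $K$ be a nonempty weakly compact convex subset of a separable Banach space. Let $F_1,\dots,F_m:K\to E^*$ be bounded and demicontinuous, and let $C$ be a domination structure on $K$. Then $(F,C)$ is always solvable if and only if*
$$\operatorname{esc}(F,C)\ne1.$$
*When $\operatorname{esc}(F,C)=1$, there is an unsolvable admissible problem in which $D$ is a point and $h$ is affine in its last variable.*

The unsolvable problem will be built from the constraint map of the next lemma.

LEMMA 3.1. *Let $\Omega$ be a nonempty closed subset of a compact metric space $\Pi$, and let*
$$p\mapsto(t_p,\beta_p,x_p,\ell_p)\in[0,\infty]\times\Delta\times K\times\mathcal A$$
*be continuous on $\Omega$. Put $\Omega_0=\{p\in\Omega:t_p<\infty\}$, $\Omega_\infty=\Omega\setminus\Omega_0$ and $a(p)=(x_p,0)$. Suppose that on $\Omega_0$ the map $x_p$ is norm continuous and $\ell_p=\ell_{\beta_p,x_p}$. Suppose also that $(\beta_p,x_p,\ell_p)$ is singular for $p\in\Omega_\infty$.*

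*Then there are a compact interval $J$ and a Mosco continuous $Q_1:\Pi\to2^{K\times J}$ with the following properties. Let $\Sigma$ consist of the pairs $((u,r),p)$ with $p\in\Omega$, $(u,r)\in Q_1(p)$ and*
$$\ell_{\beta_p,u}(w)+\rho-r\geqslant0,\quad\forall(w,\rho)\in Q_1(p). \tag{3.1}$$

(i) *If $t_p=0$, then $Q_1(p)=\{a(p)\}$.*

(ii) *The set $\Gamma_\infty=\{(a(p),p):p\in\Omega_\infty\}$ does not meet $\Sigma$.*

(iii) *The set $\Gamma=\{(a(p),p):p\in\Omega_0\}$ does not meet the closure of $\Sigma\setminus\Gamma$.*

*Proof.* We have $\ell_p(x_p)\geqslant0$ on all of $\Omega$. Hence, for each $j\geqslant1$, the open sets
$$\{p:|x_p-x|_w<1/j,\ \ell_p(x)>-1/j\},\quad x\in K,$$
cover $\Omega$. A finite partition of unity gives a norm continuous $s_j:\Omega\to K$ with
$$|s_j(p)-x_p|_w<1/j,\qquad\ell_p(s_j(p))>-1/j.$$
Let $(w_k)$ be a sequence in $K$ all of whose tails are norm dense. For $j\geqslant k\geqslant1$, put
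$$a_j=\Bigl(s_j,\frac1j\Bigr),\qquad b_k(p)=\Bigl(w_k,\frac1k-\ell_p(w_k)\Bigr),\qquad c_{jk}=\Bigl(1-\frac1k\Bigr)a_j+\frac1k\,b_k.$$
These maps are norm continuous. They take values in $K\times J$, where $J=\{r:|r|\leqslant1+L\operatorname{diam}K\}$. By construction,
$$\ell_p(w)+\rho>0\quad\text{for every }(w,\rho)\in\operatorname{conv}\{c_{jk}(p):j\geqslant k\}. \tag{3.2}$$

Let $\hat Q(p)$ be the closure of this convex hull. It contains the weak limits
$$a(p)=\lim_jc_{jj}(p),\qquad a(p)+\frac1k\bigl(b_k(p)-a(p)\bigr)=\lim_jc_{jk}(p). \tag{3.3}$$
With $\theta_j(p)=\min\{1,(t_p-j)_+\}$, define on $\Omega$
$$Q_1(p)=\overline{\operatorname{conv}}\Bigl(\{a(p)\}\cup\{a(p)+\theta_j(p)(c_{jk}(p)-a(p)):j\geqslant k\}\Bigr).$$
Then $Q_1\subset\hat Q$, with equality on $\Omega_\infty$. Property (i) is clear.

We check Mosco continuity on $\Omega$. Near a point of the relatively open set $\Omega_0$, the map $Q_1$ is the convex hull of finitely many norm continuous maps, so it is Hausdorff continuous there.

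Let $p\in\Omega_\infty$. Each $c_{jk}$ is a norm continuous selection of $Q_1$ near $p$, and the convex combinations of the $c_{jk}(p)$ are norm dense in $Q_1(p)$. This gives (M1).

For (M2), let $\alpha\in(E\times\mathbb R)^*$. The functions $\langle\alpha,a_j\rangle$ converge uniformly to $\langle\alpha,a\rangle$, and the functions $\langle\alpha,b_k\rangle/k$ converge uniformly to $0$. Hence the family $\{\langle\alpha,c_{jk}\rangle\}$ is bounded and equicontinuous. Its supremum, the support function of $\hat Q$, is therefore continuous. It majorizes the support function of $Q_1$ and equals it at $p$. This gives (M2).

Extend $Q_1$ to $\Pi\setminus\Omega$ by the Minkowski combination $Q_1(p)=\sum_i\psi_i(p)Q_1(p_i)$, with $\psi_i$ and $p_i\in\Omega$ as in Lemma 1.1. The values are weakly compact and convex, and the extension is Hausdorff continuous off $\Omega$. When $p$ tends to a point of $\Omega$, so do all $p_i$ with $\psi_i(p)>0$. The distance from a given point to such a combination is at most the corresponding average of distances, and the support function of the combination is the average of the support functions. So (M1) and (M2) hold on $\Pi$.

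To prove (ii), let $p\in\Omega_\infty$. By singularity and the choice of $(w_k)$, there is a $k$ with
$$\ell_{\beta_p,x_p}(w_k)+\frac1k-\ell_p(w_k)<0.$$
The second point in (3.3) then violates (3.1) for $(u,r)=a(p)$.

To prove (iii), suppose that points $(v_n,p_n)\in\Sigma\setminus\Gamma$ converge to $(a(p),p)\in\Gamma$, and write $v_n=(u_n,r_n)$. For large $n$, the numbers $t_{p_n}$ are bounded by some $j_0$, and
$$v_n=a(p_n)+\mu_n(c_n-a(p_n)),\qquad0<\mu_n\leqslant1,\quad c_n\in\operatorname{conv}\{c_{jk}(p_n):k\leqslant j\leqslant j_0\}.$$
Along a subsequence, $\mu_n$ converges and $c_n=(w_n',\rho_n)$ converges in norm to a point $(w,\rho)$ of the convex hull in (3.2). So $v_n$ converges in norm, and $u_n\to x_p$ in norm. Test (3.1) with $a(p_n)$ and divide by $-\mu_n$. This gives
$$\ell_{\beta_{p_n},u_n}(w'_n)-\ell_{\beta_{p_n},u_n}(x_{p_n})+\rho_n\leqslant0.$$
In the limit $\ell_p(w)+\rho\leqslant0$, which contradicts (3.2). ∎

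*Proof of Theorem 3.1.* We show that

(a) an unsolvable admissible problem gives an escape manifold of degree one;

(b) an escape manifold of degree one gives an unsolvable admissible problem.

*Proof of* (a). Fix a metric for the weak topology of $Y$, and consider the compact metrizable space $\Theta=\Delta\times Y\times D\times\mathcal A$. For $\omega=(\beta,y,z,\ell)\in\Theta$ and $v\in Y$, put
$$\phi(\omega,v)=\ell(w)+\langle\Lambda(u,\beta),h(y,z,v)-h(y,z,y)\rangle,\qquad\mu(\omega)=\inf_{v\in Q(y)}\phi(\omega,v).$$
The function $\phi$ is bounded and convex in $v$. It is jointly continuous when $v$ carries the norm topology. By (M1), $\mu$ is upper semi-continuous. Choose continuous functions $\mu_n>\mu$ that decrease pointwise to $\mu$, and define
$$A_n(\omega)=\Bigl\{v\in Y:\operatorname{dist}(v,Q(y))<\frac1n,\ \phi(\omega,v)<\mu_n(\omega)\Bigr\}\times V_n(y).$$
Here dist is the norm distance, and $V_n(y)$ is the convex hull of the image under $V$ of the open ball of radius $1/n$ about $y$ in the fixed metric.

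The sets $A_n(\omega)$ are nonempty and convex, and they decrease with $n$. For each $(v,z')$, the set of $\omega$ with $(v,z')\in A_n(\omega)$ is open, by (M1). A finite partition of unity therefore gives a continuous selection of $A_n$ with range in a polytope. Composing it with
$$(\beta,y,z)\mapsto(\bar\beta,y,z,\ell_{\beta,u})$$
gives a map $T_n$ as in Lemma 2.2, with $S=Y\times D$. That lemma provides a manifold $M$ of degree one and a map $s=(y,z):M\to S$. Let $\gamma$ be the $K$-component of $s$.

Let $(\beta,x,\ell)$ be a limit triple. After passing to a subsequence, the corresponding points $\omega_k=(\bar\beta_k,y_k,z_k,\ell_{\beta_k,u_k})$ converge to some $\omega=(\beta,y,z,\ell)$, where the $K$-component of $y$ is $x$. Since the $A_n$ are convex and decreasing, there are $n_k\to\infty$ and $(v_k,z'_k)\in A_{n_k}(\omega_k)$ with
$$\|v_k-y_k\|+\|z'_k-z_k\|\to0.$$
By (M2), $y\in Q(y)$. Since $V$ is upper semi-continuous with closed convex values, $z\in V(y)$.

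Moreover $\phi(\omega_k,v_k)\to0$, because $\ell_{\beta_k,u_k}$ is $L$-Lipschitz and vanishes at $u_k$, and $h$ is continuous. For fixed $n$ and large $k$ we have $\phi(\omega_k,v_k)<\mu_n(\omega_k)$. Thus $\mu_n(\omega)\geqslant0$ for every $n$, and so
$$\phi(\omega,v)\geqslant0,\quad\forall v\in Q(y). \tag{3.4}$$
Taking $v=y$ gives $\ell(x)\geqslant0$. If the triple were not singular, we would have $\ell\leqslant\ell_{\beta,x}$, and (3.4) would give
$$\langle\Lambda(x,\beta),f(y,z,v)-f(y,z,y)\rangle\geqslant0,\quad\forall v\in Q(y).$$
Since $\Lambda(x,\beta)$ is positive on $\operatorname{int}C(x)$, the pair $(y,z)$ would solve (GQEP). Hence every limit triple is singular.

*Proof of* (b). Let $(M,\gamma)$ be an escape manifold of degree one, and take $\mathbb B$ and $T$ from Lemma 2.1. We identify
$$Z=\{(t,\beta,q)\in[0,\infty)\times\Delta\times\mathbb B:T(t,\beta,q)=q\}$$
with a subset of $M$. Extend $\gamma|_Z$ to a norm continuous map $\gamma:[0,\infty)\times\Delta\times\mathbb B\to K$. Let
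$$\Pi=[0,1]\times\Delta\times\mathbb B\times K\times\mathcal A.$$
Countably many continuous affine functions separate the points of $\Pi$. We may therefore identify $\Pi$, affinely and homeomorphically, with a norm compact convex subset of a Hilbert space. Write its points as $p=(1/(1+t_p),\beta_p,q_p,x_p,\ell_p)$, with $t_p\in[0,\infty]$, and define
$$\iota(t,\beta,q)=\Bigl(\frac1{1+t},\ \beta,\ q,\ \gamma(t,\beta,q),\ \ell_{\beta,\gamma(t,\beta,q)}\Bigr).$$

Let $\Omega$ be the closure of $\iota(Z)$. Since $Z\cap\{t\leqslant n\}$ is compact for each $n$, we have $\Omega_0=\iota(Z)$. By Brouwer's theorem $t$ is unbounded on $Z$, so $\Omega_\infty\ne\varnothing$. For $p\in\Omega_\infty$, the triple $(\beta_p,x_p,\ell_p)$ is a limit triple and hence singular. Thus Lemma 3.1 applies.

In the compact metrizable space $X=K\times J\times\Pi$, the sets $\Gamma_\infty$ and $\Gamma\cup\Gamma_\infty$ are closed. Choose a continuous $\delta:X\to[0,1]$ that vanishes exactly on $\Gamma_\infty$. By Lemma 3.1(ii), (iii) and Tietze's theorem, there is a continuous $\tau:X\setminus\Gamma_\infty\to[0,\infty)$ such that
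$$\tau=t_p+1\ \text{ on }\Gamma,\qquad\tau=0\ \text{ on }\Sigma\setminus\Gamma. \tag{3.5}$$

One more variable will make the supporting weight of a solution visible to the constraints. Let $U$ be the closed Euclidean unit ball of $\mathbb R^m$. The map $(u,\lambda)\mapsto(u,-\lambda/|\lambda|)$ embeds the compact set $\operatorname{Graph}B^*$ in $K\times U$. By Lemma 1.1 there is a continuous $b:K\times U\to\Delta$ with
$$b(u,-\lambda/|\lambda|)=\sigma(u,\lambda),\quad\lambda\in B^*(u).$$

Put $K_0=J\times\Pi\times U$ and $Y=K\times K_0$. For $y=(u,r,p,\eta)$, evaluate $\delta$ and $\tau$ at $(u,r,p)$, evaluate $b$ at $(u,\eta)$, and set
$$G_0(y)=\begin{cases}(1-\delta)p+\delta\,\iota\bigl(\tau,b,T(\tau,b,q_p)\bigr),&\delta>0,\\ p,&\delta=0.\end{cases}$$
This map is continuous because $\Pi$ is bounded. Let $G(y)$ be $G_0(y)$ with its $\Delta$-coordinate replaced by $b$. For $v=(w,\rho,p',\eta')$, define
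$$Q(y)=Q_1(p)\times\{G(y)\}\times U,\qquad f(y,v)=\langle F(u),w\rangle+\rho\,e(u)+\eta'.$$
With $D$ a point, this is an admissible problem, and its perturbation is affine in $v$.

Suppose that $y=(u,r,p,\eta)$ solves it. The convex set $\{f(y,v)-f(y,y):v\in Q(y)\}$ misses $-\operatorname{int}C(u)$. By separation, some $\lambda\in B^*(u)$ is nonnegative on this set. Varying $\eta'$ alone gives $\eta=-\lambda/|\lambda|$. Since $p=G(y)$, we obtain $\beta_p=b=\sigma(u,\lambda)$, and so $\lambda=\Lambda(u,\beta_p)$. Varying $(w,\rho)$ now gives (3.1). Hence $((u,r),p)\in\Sigma$.

By Lemma 3.1(ii), $\delta>0$. The equation $p=G(y)$ then reads
$$p=\iota\bigl(\tau,b,T(\tau,b,q_p)\bigr),$$
and in particular $t_p=\tau$. By (3.5), the pair $((u,r),p)$ is not in $\Gamma$. It therefore lies in $\Sigma\setminus\Gamma$, and $t_p=\tau=0$. But then Lemma 3.1(i) gives $(u,r)=a(p)$, so the pair is in $\Gamma$. This contradiction proves (b) and the theorem. ∎

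REMARK 3.1. The necessity part uses the additional compact variables and the moving constraint. We make no corresponding claim for variational inequalities on a fixed set. Also, Theorem 3.1 does not contain [6, Theorem 3.2], which allows general locally convex spaces and cone-quasiconvex objectives.

## 4. The Scope of Linear Scalarization

For one criterion we always use the cone $\mathbb R_+$ and $e=1$. A *linear scalarization* of $(F,C)$ is an operator $u\mapsto\lambda(u)F(u)$, where $\lambda$ is a norm continuous selection of $B^*$. It is bounded and demicontinuous, so Theorem 3.1 applies to it with $m=1$.

We begin with a class in which solvability forces a monotone combination of the criteria. The oscillating test functions below are classical. For the related characterization of scalar pseudomonotone differential operators, see [1].

THEOREM 4.1. *Let $\mathcal O\subset\mathbb R^N$ be nonempty, bounded and open, let $1<p<\infty$, and let $E=W_0^{1,p}(\mathcal O)$. Let $a_1,\dots,a_m:\mathbb R^N\to\mathbb R^N$ be continuous with $|a_i(\eta)|\leqslant c(1+|\eta|^{p-1})$, and put*
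$$\langle F_i(u),w\rangle=\int_{\mathcal O}a_i(\nabla u)\cdot\nabla w .$$
*Let $C$ be defined on $E$ and be a domination structure on each closed ball. The following statements are equivalent.*

(i) *$(F,C)$ is always solvable on every closed ball of $E$.*

(ii) *For each $u\in E$, there is a nonzero $\lambda\in C^*(u)$ such that $\sum_i\lambda_ia_i$ is monotone.*

*Proof.* The $F_i$ are norm continuous and bounded on balls. Let $\mathcal D$ be the convex cone generated by the vectors
$$\delta(\eta,\omega)=\bigl((a_i(\eta+\omega)-a_i(\eta-\omega))\cdot\omega\bigr)_{i=1}^m,\quad\eta,\omega\in\mathbb R^N.$$
Its dual cone $\mathcal M$ consists exactly of the $\lambda$ for which $\sum\lambda_ia_i$ is monotone. For these $\lambda$ the operator $\lambda F$ is monotone. So (ii) implies (i), by Proposition 2.2(i) and Theorem 3.1.

Suppose that (ii) fails at $u_0$. By separation, $\mathcal D$ meets $-\operatorname{int}C(u_0)$. Since $W$ has closed graph, there are finitely many $\alpha_j>0$, $\eta_j$ and $\omega_j\ne0$ such that
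$$\sum_j\alpha_j\delta(\eta_j,\omega_j)\in-\operatorname{int}C(u) \tag{4.1}$$
for all $u$ near $u_0$ in norm.

We can choose such a $u$ with $\nabla u=\eta_j$ on disjoint balls $\mathcal O_j$, compactly contained in $\mathcal O$, whose volumes are proportional to the $\alpha_j$. To do so, approximate $u_0$ by a smooth compactly supported function. Near distinct points $x_j$, use cutoffs to replace it by the affine function with gradient $\eta_j$ and the same value at $x_j$. The gradients of the corrections stay bounded as the radii shrink, so the corrections tend to $0$ in $E$.

For $t\geqslant1$, put
$$\gamma(t)(x)=u(x)+\sum_j\min\Bigl\{\frac1t\operatorname{dist}(t\,\omega_j\cdot x,2\mathbb Z),\ \operatorname{dist}(x,\mathbb R^N\setminus\mathcal O_j)\Bigr\}.$$
This is a bounded norm continuous curve, and $\gamma(t)\rightharpoonup u$. The gradient of $\gamma(t)-u$ is uniformly bounded and vanishes off the balls. On $\mathcal O_j$ it equals $\pm\omega_j$ outside a boundary layer of width $1/t$, and each sign asymptotically occupies half the volume. Hence
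$$\langle F(\gamma(t)),u-\gamma(t)\rangle\to-\frac12\sum_j|\mathcal O_j|\,\delta(\eta_j,\omega_j),$$
which lies in $\operatorname{int}C(u)$ by (4.1). By Proposition 2.2(ii) and Theorem 3.1, statement (i) fails on a ball containing the curve. ∎

In general, an escape manifold obstructs the vector problems only if degree one can be reached. For linear scalarizations, a strict escape manifold of any nonzero degree is an obstruction.

LEMMA 4.1. *If $(F,C)$ has a strict escape manifold of nonzero degree, then no linear scalarization of $(F,C)$ is always solvable.*

*Proof.* Let $(M,\gamma)$ be such a manifold, let $\lambda$ be a norm continuous selection of $B^*$, and put $b=\sigma(\gamma,\lambda(\gamma)):M\to\Delta$. By smooth approximation and Sard's theorem, there is a smooth $\tilde b:M\to\mathbb R^{m-1}$ such that $|\tilde b-b|\leqslant1/(1+t^2)$ and $0$ is a regular value of $\beta-\tilde b$.

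The proper map $(t,\beta-\tilde b)$ has degree $\deg M$. So $t$ has nonzero degree on the oriented 1-manifold $\{\beta=\tilde b\}$. On each component this degree is $0$ or $\pm1$. Hence some component, suitably oriented, has degree one.

Along that component, $\Lambda(\gamma,\bar\beta)-\lambda(\gamma)\to0$ as $t\to+\infty$. Thus each pair $(x,\ell)$ occurring in one of its limit triples for the scalarized operator also occurs in a limit triple of $M$, and so $\ell(x)>0$. The scalarized operator therefore has escape degree 1, and Theorem 3.1 applies. ∎

THEOREM 4.2. *Let $C=\mathbb R^2_+$, $e=(1,1)$, $\Delta=[0,1]$ and $\Lambda(u,\beta)=(1-\beta,\beta)$. For each integer $d\geqslant1$, there is a Lipschitz operator $F=(F_1,F_2)$ on a bounded closed convex subset of a separable Hilbert space such that*

(i) $\operatorname{esc}(F,C)=d$;

(ii) *no linear scalarization of $(F,C)$ is always solvable.*

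*In particular, for $d\geqslant2$ the pair $(F,C)$ is always solvable, although none of its linear scalarizations is.*

*Proof.* Let $E=l^2\times l^2\times\mathbb C$, viewed as a real Hilbert space. Let $K$ be the product of the three closed balls of radius 2 about $0$, with points $u=(u_1,u_2,u_3)$. Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $l^2$, and define
$$\kappa(k+r)=(1-r)^{1/4}\mathbf e_k+r^{1/4}\mathbf e_{k+1},\quad k=0,1,\dots,\quad0\leqslant r\leqslant1.$$
Then $\|\kappa\|_4=1$, $1\leqslant\|\kappa\|^2\leqslant\sqrt2$, and $\kappa(s)\rightharpoonup0$ as $s\to\infty$. Put $g(s_1,s_2)=\sin\pi s_1+i\sin\pi s_2$ and
$$N=\Bigl\{(\kappa(s_1),\kappa(s_2),\zeta):0\leqslant s_1\leqslant s_2,\ |\zeta^d-g(s_1,s_2)|\leqslant\tfrac14\Bigr\}\subset K.$$

Choose $0<\varepsilon\leqslant1/100$ such that $d\,2^{d-1}\varepsilon\leqslant1/4$ and
$$\|\kappa(s)-\kappa(s')\|\leqslant2\varepsilon\ \Longrightarrow\ |s-s'|\leqslant\tfrac1{20}. \tag{4.2}$$
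This is possible because $\kappa$ is continuous and injective, $\kappa(s+1)$ is the shift of $\kappa(s)$, and the supports of $\kappa(s)$ and $\kappa(s')$ are disjoint when $|s-s'|\geqslant2$.

Let $\chi(u)=(1-\operatorname{dist}(u,N)/\varepsilon)_+$. With cubes taken coordinatewise, define
$$F_1(u)=u+6\chi(u)\,(u_1^3,-u_2^3,0),\qquad F_2(u)=u-6\chi(u)\,(u_1^3,0,0).$$
Both operators are Lipschitz on $K$.

The set $O=\{u\in K:\chi(u)>0\}$ is covered by the open norm balls of radius $\varepsilon$ centered in $N$. Average the parameters $(s_1,s_2)$ of the centers with a subordinate partition of unity. This gives a norm continuous $\nu=(\nu_1,\nu_2):O\to\mathbb R^2$. By (4.2), $|\nu_j(u)-s_j|\leqslant1/20$ for the parameters of any point of $N$ within $\varepsilon$ of $u$. Consequently,
$$|u_3^d-g(\nu(u))|\leqslant\frac14+\frac14+\frac{2\pi}{20}<1,\quad u\in O. \tag{4.3}$$

*Step 1. Singular sequences.* Suppose that $(\bar\beta_n,u^n,\ell_{\beta_n,u^n})\to(\beta,x,\ell)$. Pass to a subsequence along which the limits
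$$\theta_j=\lim\|u_j^n-x_j\|^2,\qquad\mu_j=\lim\|u_j^n-x_j\|_4^4\quad(j=1,2),\qquad\chi_0=\lim\chi(u^n)$$
exist. In the expansion of $\langle(u^n_j)^3,u^n_j-x_j\rangle$ in powers of $u^n_j-x_j$, every term containing $x_j$ tends to $0$. Indeed, these powers are bounded in $l^2$ and tend to $0$ coordinatewise. Therefore
$$-\ell(x)=\theta_1+\theta_2+6\chi_0\bigl[(1-2\beta)\mu_1-(1-\beta)\mu_2\bigr]. \tag{4.4}$$

Assume now that $\ell(x)\geqslant0$ and $\theta_1+\theta_2>0$. This holds for a singular triple, since norm convergence would give $\ell=\ell_{\beta,x}$. By (4.4), $\chi_0>0$. So $u^n$ is eventually within $\varepsilon$ of a point of $N$, with parameters $(s_1^n,s_2^n)$. Passing to a further subsequence, we may suppose that $s_j^n\to s_j\in[0,\infty]$.

If $s_j<\infty$, then $\theta_j\leqslant4\varepsilon^2$, and so $6\mu_j\leqslant6\theta_j^2\leqslant\theta_j/2$. If $s_j=\infty$, then $\|x_j\|\leqslant\varepsilon$ and $u^n_j-x_j$ is within $2\varepsilon$ of $\kappa(s_j^n)$. In that case $\theta_j\geqslant0.9$ and $|\mu_j-1|\leqslant0.1$.

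It follows that the right side of (4.4) is positive in each of three cases: $s_1\leqslant s_2<\infty$; $\beta=1$ and $s_1<\infty$; $\beta=0$ and $s_1=s_2=\infty$. These cases are therefore excluded, and
$$s_2=\infty,\qquad\beta=1\Rightarrow s_1=\infty,\qquad\beta=0\Rightarrow s_1<\infty. \tag{4.5}$$

*Step 2. The degree of every escape manifold is divisible by $d$.* Let $(M,\gamma)$ be an escape manifold. By Step 1, there is a $t_0$ such that $\gamma\in O$ wherever $t\geqslant t_0$. On this part of $M$, write $\nu$ for $\nu\circ\gamma$. Statement (4.5) and properness give three facts:

- $\nu_2\to\infty$ uniformly as $t\to\infty$;
- $\nu_1\to\infty$ uniformly on $\{\beta=1\}$ as $t\to\infty$;
- $\nu_1$ is bounded on $\{\beta=0,\ t\geqslant t_0\}$.

Choose an integer $k$ with $\nu_1<k-1$ on $\{\beta=0,\ t\geqslant t_0\}$. Then choose $t_1\geqslant t_0$ with $\nu_1>k+1$ on $\{\beta=1,\ t\geqslant t_1\}$. Next choose an integer $l$ with $\nu_2<l-1$ on the compact set $\{t=t_1,\ 0\leqslant\beta\leqslant1\}$. Finally choose $t_2>t_1$ with $\nu_2>l+1$ on $\{t=t_2\}$.

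Let $M_0=\{t_1<t<t_2,\ 0<\beta<1\}$ and $\Psi=(\nu_2-l,\nu_1-k)$. By these choices, the linear homotopy from $\Psi$ to $(t-\frac{t_1+t_2}2,\beta-\frac12)$ has no zero on $\partial M_0$. Hence the Brouwer degree at $0$ satisfies
$$\deg(\Psi,M_0)=\deg M.$$

The set $M_1=\{|\Psi|_\infty<\frac12\}\cap M_0$ has compact closure in $M_0$ and contains all zeros of $\Psi$ in $M_0$. The components of $g(\nu)$ are $\pm\sin\pi\Psi_2$ and $\pm\sin\pi\Psi_1$, with constant signs. Therefore $\deg(g(\nu),M_1)=\pm\deg M$, and $|g(\nu)|\geqslant1$ on $\partial M_1$. By (4.3), the linear homotopy from $g(\nu)$ to $\gamma_3^d$ has no zero on $\partial M_1$. It follows that
$$\pm\deg M=\deg(\gamma_3^d,M_1)=d\cdot\deg(\gamma_3,M_1).$$

*Step 3. There is a strict escape manifold of degree $d$.* For $(t,\beta)\in\mathbb R^2$, put
$$s_1=t_+(2\bar\beta-1)_+,\qquad s_2=t_+.$$
Choose a smooth $\tilde g:\mathbb R^2\to\mathbb C$ that is within $1/4$ of $g(s_1,s_2)$ and has $0$ as a regular value. Then
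$$M=\{(t,\beta,\zeta)\in\mathbb R^2\times\mathbb C:\zeta^d=\tilde g(t,\beta)\}$$
is a regular level set. Its projection to $\mathbb R^2$ is proper and has degree $d$. Define $\gamma=(\kappa(s_1),\kappa(s_2),\zeta)\in N$, so that $\chi(\gamma)=1$.

Consider a limit triple $(\beta,x,\ell)$, and pass to a subsequence along which $s_1$ converges in $[0,\infty]$. If the limit is finite, then $\beta\leqslant\frac12$, $\theta_1=\mu_1=0$ and $\mu_2=1$. So (4.4) gives
$$-\ell(x)\leqslant\sqrt2-3<0.$$
If the limit is infinite, then $\beta\geqslant\frac12$ and $\mu_1=\mu_2=1$. So (4.4) gives
$$-\ell(x)\leqslant2\sqrt2-6\beta<0.$$
Thus $(M,\gamma)$ is a strict escape manifold.

Steps 2 and 3 prove (i). Step 3 and Lemma 4.1 prove (ii). The last assertion follows from Theorem 3.1. ∎

REMARK 4.1. A scalar admissible problem with perturbation $h$ is the scalarization of the vector problem with perturbation $he$. So for $d\geqslant2$, whichever norm continuous weights $\lambda(u)\in B^*(u)$ are prescribed, there is a solvable vector problem whose scalarization by these weights has no solution.

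REMARK 4.2. Applying (4.5) with $\beta=0$ and $\beta=1$ shows that, for every $d$, the operator above has the following property:
$$u^n\rightharpoonup x\ \text{ and }\ \limsup\langle F_i(u^n),u^n-x\rangle\leqslant0\ \text{ for }i=1,2\quad\Longrightarrow\quad\|u^n-x\|\to0.$$
For one criterion this is the condition $(S)_+$, which implies pseudomonotonicity and hence existence. The case $d=1$ shows that this two-criteria version does not imply existence.

## 5. Conclusions

We considered bounded demicontinuous operators with finitely many criteria on weakly compact convex subsets of separable Banach spaces, under a weakly continuous variable domination structure. All admissible generalized quasi-vector equilibrium problems are solvable exactly when the escape degree is not 1. For the divergence form operators of Theorem 4.1, solvability on all balls requires a monotone combination of the criteria at each state. Escape degrees larger than 1 occur already for two criteria, and in our examples they give solvability that no linear scalarization shares.

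We have not treated infinitely many criteria or problems without additional variables. We also do not know whether the condition on the tangent bundle in Definition 2.2 can be omitted for four or more criteria.
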